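# DILUTE: THE PRICE OF A SHARED DATASET IN CONTEXTUAL BANDIT MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A meta-controller that chooses among $K$ contextual bandit learners can refit all of them on one growing dataset. We ask whether it can then match the best learner run alone. A misspecified learner is biased by data that others collected, and we assume only that this bias vanishes with the share of such data. When the bias is at most linear in that share, we prove that the minimax regret is

$$\Theta\big(T^{1-1/(K+2)}(\log T)^{1/(K+2)}\big),$$

with constants independent of $K$. Private datasets allow $\widetilde O(\sqrt{KT})$, so sharing moves the pool size into the exponent. Finding an $\varepsilon$-best learner takes $(\Theta(1)/\varepsilon)^{K+1}$ rounds, which is of order $\varepsilon^{-3}$ for an A/B test. If the horizon is unknown, regret $O(T/\log T)$ is attainable but $O(T/\log^{1+\delta}T)$ is not, even for two learners. These lower bounds hold for pools of two-dimensional LinUCB learners, against controllers that see all the data. We also determine the rates for every sublinear power law of the bias.

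## 1 INTRODUCTION

Online model selection runs several bandit learners and tries to earn as much as the best of them (Agarwal et al., 2017; Pacchiano et al., 2020). Classically, each learner is trained on its own rounds. COMAS (Anonymous, 2027) instead refits every model configuration on a single shared dataset, so that no configuration is short of data.

That work uses two benchmarks. Its experiments compare with *offline-best*, the best configuration run alone. Its analysis assumes that each configuration approaches a fixed value as the shared dataset grows, whoever collected it. Its Appendix B.8.2 observes that the target of a misspecified ridge learner depends on the actions in the dataset, and handles this by assuming that the data moments converge. In general, then, a controller can observe a configuration's standalone value only when that configuration has collected nearly all of the data. This leads to our question: ***What does it cost to compete with the best standalone configuration when all configurations share one dataset?*** There are three difficulties.

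① **Values that depend on who collected the data.** We need a stability condition that allows this dependence. We bound a configuration's drift by a power of its *foreign share*, the fraction of the dataset collected by others. We derive this condition for misspecified ridge learners without assuming that any data moments converge.

② **Evaluation costs that multiply.** Reducing a configuration's foreign share to $\varepsilon$ can require growing the dataset by a factor $1/\varepsilon$. All the new data are foreign to the next configuration, so these factors multiply. A sharp lower bound must also exclude controllers that evaluate a few randomly chosen configurations only coarsely.

③ **Hard pools made of ordinary learners.** In a ridge learner, the actions that determine the reward also feed back into the fit. We construct features for which this feedback cancels, so that LinUCB in effect measures its own foreign share.

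Our contributions are as follows, stated here for drift linear in the foreign share.

- **Identification.** The minimax error in choosing the best standalone configuration after $T$ rounds is $\Theta(T^{-1/(K+1)})$ (Theorem 1).
- **Regret.** The minimax regret is $\Theta(T(\log T/T)^{1/(K+2)})$ (Theorem 2). It is $o(T)$ if and only if $K=o(\log T)$.
- **Unknown horizon.** The best horizon-free rate is $T/(\log T)^{1+o(1)}$ for each fixed $K\ge2$ (Theorem 3).
- **Stable retraining.** Mildly misspecified LinUCB satisfies our condition under every controller, with an exponent that tends to one as the misspecification vanishes (Proposition 1).

### 1.1 Related Works

**Online model selection.** CORRAL (Agarwal et al., 2017) and its stochastic variants (Pacchiano et al., 2020) maintain a separate state for each base learner. Afshar et al. (2026) study data sharing as a remedy for a wrong prior. Under its drift and oracle-alignment assumptions, COMAS obtains $\widetilde O(\sqrt T)$ regret with bounded episodes. Ravichandran (2026) proves a linear lower bound against the best run-alone learner in improving bandits, where the environment itself has a state. Our environment is i.i.d., and the dataset is the only link between rounds.

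**Experiments with shared training data.** Brennan et al. (2025) call the resulting distortion of A/B tests *symbiosis bias* and compare designs that reduce it. Li et al. (2025) study when it reverses the ranking of two multi-armed bandit algorithms, and leave adaptive assignment by a meta-algorithm to future work. We give minimax rates over all adaptive assignments, for contextual learners that may be misspecified.

**Bandits with memory.** Our regret is a policy regret (Arora et al., 2012). The closest model is that of Tang et al. (2021), where rewards are Lipschitz in a geometrically discounted average of past plays. They obtain $\widetilde O(KT^{2/3})$ regret against the best fixed mixture, using phases that first let the average settle and then estimate. We use the same template, but a growing dataset has no discounting, and our phases must grow geometrically. Shah et al. (2018) study undiscounted self-reinforcement in a specific urn model of user arrivals. We know of no earlier bounds of the form proved here.

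**Misspecified learning.** The fixed point in Proposition 1 is a least-squares Berk–Nash equilibrium (Esponda & Pouzo, 2016). Its small-feedback condition is in the spirit of performative prediction (Perdomo et al., 2020), and its margin step follows Lemma 14 of Anonymous (2027).

## 2 PRELIMINARIES

**Contextual bandits.** Contexts $c_t$ are i.i.d., and each has a finite action set. Action $a_t$ yields $y_t=f(c_t,a_t)+w_t$, where $f\in[-1,1]$ and $w_t$ is conditionally $1$-sub-Gaussian. The shared dataset is $\mathcal D_t=((c_s,a_s,y_s))_{s<t}$.

**Model configurations.** A configuration $m\in[K]$ maps $\mathcal D_t$ to a policy $\pi_t^m$, whose value is $r_t(m)=\mathbb E_c f(c,\pi_t^m(c))$. For example, LinUCB (Li et al., 2010) with features $\psi$, regularization $\lambda>0$ and exploration scale $\zeta$ maximizes

$$\psi(c,a)^\top\hat\theta_t+\zeta\|\psi(c,a)\|_{V_t^{-1}},\qquad V_t=\lambda I+\sum_{s<t}\psi_s\psi_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}\psi_sy_s,$$

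where $\psi_s=\psi(c_s,a_s)$.

**Controllers.** Before $c_t$ arrives, a controller selects $m_t$, and then $a_t=\pi_t^{m_t}(c_t)$. The selection may use $\mathcal J_{t-1}$, which consists of the full history and a random seed. The controller may know everything about the instance except $f$. As in COMAS, it cannot override actions or edit the dataset. With $N_t(m)=|\{s\le t:m_s=m\}|$, the *foreign share* of $m$ is

$$\phi_t(m)=\frac{t-1-N_{t-1}(m)}{t}.$$

**Performance measures.** The *standalone value* $g(m)$ is the limit of $\mathbb E\,r_t(m)$ when $m$ is always selected. It exists under Assumption 1 below. Put $g^\star=\max_m g(m)$. The regret, and the error of a configuration $J$ recommended after $T$ rounds, are

$$\mathfrak R_T=\mathbb E\sum_{t\le T}\big(g^\star-r_t(m_t)\big),\qquad \mathfrak S_T=\mathbb E\big[g^\star-g(J)\big].$$

We use the sub-Gaussian norm $\|X\|_{\rm sg}=\inf\{a>0:\mathbb Ee^{X^2/a^2}\le2\}$.

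## 3 DILUTE: EVALUATING CONFIGURATIONS ON A SHARED DATASET

DILUTE gives each configuration one episode, long enough to outweigh everything collected before it.

> **DILUTE**
>
> **Require:** an integer ratio $B\ge2$, the number $t_0$ of rounds already played, and an even $t_1\ge\max\{Bt_0,B^{2\gamma}\}$, with $\gamma$ as in Assumption 1
>
> 1. Set $t_m=B^{m-1}t_1$ for $m=2,\dots,K$.
> 2. For $m=1,\dots,K$, select $m$ in rounds $t_{m-1}+1,\dots,t_m$.
> 3. Let $\hat g(m)$ be the average reward over rounds $t_m/2+1,\dots,t_m$.
> 4. Recommend $J\in\arg\max_m\hat g(m)$ and select it from then on.

**Known horizon.** We take $t_0=0$ and $t_1=2\lceil B^{2\gamma}\rceil$, so that $t_K\le4B^{K-1+2\gamma}$, and tune $B$ to $T$.

**Unknown horizon.** We draw $U$ uniformly from $[0,1]$ and put $u_j=\exp(2^{j+U})$. For each $j\ge j_0(K,\gamma)$ we run DILUTE again on the same dataset, with

$$t_0=2\lceil e^{u_j}/2\rceil,\qquad B=\lceil u_j^{2/\gamma}\rceil,\qquad t_1=Bt_0 .$$

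Configuration 1 is selected before the first run. The random offset is a standard device from online search (Kao et al., 1996).

## 4 REGRET ANALYSIS

We state the stability condition, show that ridge learners satisfy it, and then give the rates. All proofs are in Appendix A.

**Assumption 1 (Dilution).** *There are $\gamma\in(0,1]$, $L\ge1$ and numbers $g(m)$ such that, under every controller and for all $m$ and $t$,*

$$|r_t(m)-g(m)|\le L\,\phi_t(m)^\gamma+\xi_t(m),\qquad \xi_t(m)\ge0,\quad \|\xi_t(m)\|_{\rm sg}\le L/\sqrt t .$$

Without the first term, this is essentially the drift assumption of COMAS with decay exponent $1/2$. A configuration run alone has $\phi_t=0$. Hence $\mathfrak R_T$ is within $O(L\sqrt T)$ of the expected regret against offline-best.

**Proposition 1 (Misspecified ridge learners dilute).** *Let $m$ be LinUCB with $\psi\in\mathbb R^d$, $\|\psi\|\le1$ and $\zeta\ge0$. Suppose some $\theta$, with greedy policy $\pi$ and residual $e=f-\psi^\top\theta$, satisfies the following.*

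1. *Self-consistency: $\mathbb E_c[(\psi e)(c,\pi(c))]=0$, and $|e|\le\eta$ everywhere.*
2. *Margin: for all $x\ge0$, the two largest scores $\psi(c,a)^\top\theta$ differ by at most $x$ with probability at most $C_{\rm mar}x$.*
3. *Excitation: $\mathbb E_c[\psi\psi^\top]\succeq\nu I$ under every policy that the pool can produce.*

*If $\kappa:=8C_{\rm mar}\eta/\nu<1/2$, then $m$ satisfies Assumption 1 with $\gamma=1-\kappa$, $g(m)=\mathbb E_cf(c,\pi(c))$ and some finite $L$.*

**Definition 1 (Minimax values).** *$\mathfrak R_T^\star$ and $\mathfrak S_T^\star$ are the infima over controllers of the worst-case $\mathfrak R_T$ and $\mathfrak S_T$, over instances with $K$ configurations that satisfy Assumption 1 with given $(\gamma,L)$.*

Below, $K\ge2$ and $L\ge L_0$ for an absolute constant $L_0$. The symbol $\asymp$ hides constants that depend only on $\gamma$ and $L$.

**Theorem 1 (Identification).** *For all $T\ge1$,*

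$$\mathfrak S_T^\star\asymp T^{-\gamma/(K-1+2\gamma)}.$$

**Theorem 2 (Regret).** *Let $\ell_T=\log(eT)$ if $\gamma=1$, and $\ell_T=1$ otherwise. For all $T\ge T_0(\gamma)$,*

$$\mathfrak R_T^\star\asymp T\varepsilon_T,\qquad \varepsilon_T:=(\ell_T/T)^{\gamma/(K+2\gamma)}.$$

**Theorem 3 (Unknown horizon).** *Horizon-free DILUTE has $\mathfrak R_T\le C_{K,\gamma,L}\,T/\log T$ for all $T\ge2$. Conversely, there are $K+1$ fixed instances satisfying Assumption 1 such that every horizon-free controller has*

$$\sum_{T\ge1}\mathfrak R_T/T^2=\infty$$

*on one of them. On that instance, $\mathfrak R_T$ is not $O(T/\log^{1+\delta}T)$ for any $\delta>0$.*

For $\gamma=1$, all three lower bounds hold with standard Gaussian noise and a pool of two-dimensional LinUCB learners with bounded features and uniform excitation. For $\gamma<1$, the sharp lower bounds use configurations that are not ridge learners. The LinUCB pools belong to these larger classes too, and give the $\gamma=1$ lower bounds there.

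**Proof outline.** DILUTE reaches accuracy $B^{-\gamma}$ in about $B^{K-1+2\gamma}$ rounds. The winner must then dilute the other configurations' data, which costs one more factor of $B$. For the lower bounds, we hide part of each configuration's value in actions that it rarely takes unless its foreign share is small. Hiding it at many scales forces every configuration to be examined closely, and a counting argument multiplies the costs. Finally, a late change of the majority configuration is expensive. A low-regret controller must therefore identify a good configuration early.

**Comparison with private datasets.** Suppose each configuration is trained only on its own rounds, so that it evolves as if run alone. Assumption 1 and a union bound show that, with probability $1-1/T$, the averages of its first $n$ rewards and of their conditional means are within $O(\sqrt{\log(KT)/n})$ of $g(m)$, for all $m$ and $n\le T$. The usual UCB argument (Auer et al., 2002) then gives regret $O(\sqrt{KT\log(KT)})$ on the same class of instances. The larger rates above are therefore caused by sharing.

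## 5 CONCLUSION

On a shared dataset, the costs of evaluating misspecified configurations multiply, and we have determined the resulting minimax rates. These are worst-case results for constructed pools. They do not contradict the guarantee of COMAS, whose drift assumption excludes these pools, or its evidence that sharing helps in practice. They show that allowing even a drift linear in the foreign share changes the achievable exponent. The exact rate for pools restricted to the hypotheses of Proposition 1 remains open.

## REFERENCES

A. Afshar, Y. Zhang, and A. Pacchiano. Bayesian online model selection. *arXiv:2602.17958*, 2026.

A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *Proc. COLT*, 2017.

Anonymous. COMAS: Co-optimizing model and action-selection policy in contextual bandits. Under review at *ICLR*, 2027.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. In *Proc. ICML*, 2012.

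P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

J. Brennan et al. Reducing symbiosis bias through better A/B tests of recommendation algorithms. In *Proc. WWW*, 2025. arXiv:2309.07107.

I. Esponda and D. Pouzo. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84(3), 2016.

M.-Y. Kao, J. H. Reif, and S. R. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1), 1996.

L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. In *Proc. WWW*, 2010.

S. Li, C. Wang, and J. Wang. Choosing the better bandit algorithm under data sharing: When do A/B experiments work? *arXiv:2507.11891*, 2025.

A. Pacchiano et al. Model selection in contextual stochastic bandit problems. In *Proc. NeurIPS*, 2020.

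J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *Proc. ICML*, 2020.

K. Ravichandran. Algorithmic approaches to sequential decision-making and social epistemology. *arXiv:2607.20636*, 2026.

V. Shah, J. Blanchet, and R. Johari. Bandit learning with positive externalities. In *Proc. NeurIPS*, 2018.

W. Tang, C.-J. Ho, and Y. Liu. Bandit learning with delayed impact of actions. In *Proc. NeurIPS*, 2021.

## A Leftover Proofs

### A.1 Conventions

Unless stated otherwise, the positive constants $c,C$ depend only on $(\gamma,L)$, and only on $\gamma$ in the lower bounds. We use two standard facts. A fixed-dimensional martingale with $t$ conditionally $O(1)$-sub-Gaussian increments has $\|\cdot\|_{\rm sg}=O(\sqrt t)$. The maximum of $K$ variables with $\|\cdot\|_{\rm sg}\le a$ has mean $O(a\sqrt{\log 2K})$. Put

$$D=2+(K-1)/\gamma,\qquad Q_t=t-\max_mN_t(m).$$

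The sequence $Q_t$ is nondecreasing, and $\phi_t(m)\ge Q_{t-1}/t$ for every $m$. Also, two different configurations cannot hold strict majorities of the rounds at consecutive times.

### A.2 Stability of ridge configurations

*Proof of Proposition 1.* We derive a recursion for $p_t=\Pr_c(\pi_t^m(c)\ne\pi(c))$ and solve it. Constants here may depend on all parameters of the proposition. Let $F_t=t\phi_t(m)$.

We have $V_t(\hat\theta_t-\theta)=-\lambda\theta+\sum_{s<t}\psi_s(y_s-\psi_s^\top\theta)$. Given $\mathcal J_{s-1}$, the mean of the $s$th summand has norm at most $\eta$ if $m_s\ne m$. By self-consistency, it has norm at most $2\eta p_s$ if $m_s=m$. Let $X_t$ and $Y_t$ be the martingale parts of this sum and of $V_t$.

If $\nu+\|Y_t\|\le\nu t/2$, then $V_t\succeq(\nu t/2)I$. Every LinUCB score is then within

$$\frac{2}{\nu t}\Big(\lambda\|\theta\|+\eta F_t+2\eta\sum_{s<t}p_s+\|X_t\|\Big)+\zeta\sqrt{\frac2{\nu t}}$$

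of $\psi^\top\theta$. The two policies can differ only where the score gap is at most twice this quantity. In the other case, $p_t\le1\le2(\nu+\|Y_t\|)/(\nu t)$. So in both cases

$$p_t\le\frac\kappa t\Big(F_t+\sum_{s<t}p_s\Big)+\beta_t,\qquad \beta_t\ge0,\quad\|\beta_t\|_{\rm sg}\le C/\sqrt t .$$

Fix $t$, write $F=F_t$, and put $G_s=F+\sum_{j<s}p_j$ for $s\le t$. Since $F_s\le F$, we have $G_{s+1}\le(1+\kappa/s)G_s+\beta_s$. Also $G_{F+1}\le2F$ and $\prod_{s<j<t}(1+\kappa/j)\le(t/s)^\kappa$. Iterating from $F+1$ gives

$$G_t\le2t\,\phi_t(m)^{1-\kappa}+\sum_{s<t}(t/s)^\kappa\beta_s .$$

Because $\kappa<1/2$, the last sum has sub-Gaussian norm $O(\sqrt t)$. The claim follows from $|r_t(m)-g(m)|\le2p_t\le2\kappa G_t/t+2\beta_t$. □

### A.3 Upper bounds

**Lemma 1 (One run of DILUTE).** *The recommendation satisfies $\mathbb E[g^\star-g(J)]\le CB^{-\gamma}$.*

*Proof.* In each round $t\in(t_m/2,t_m]$, configuration $m$ is selected and $\phi_t(m)\le t_{m-1}/t\le2/B$. So $|\hat g(m)-g(m)|\le L(2/B)^\gamma+W_m$, where $W_m$ collects the average of $\xi_t(m)$ and the absolute value of a martingale average. We have $\mathbb EW_m\le C/\sqrt{t_m}$. The $t_m$ grow geometrically, so $\sum_m\mathbb EW_m\le C/\sqrt{t_1}\le CB^{-\gamma}$. Finally, $g^\star-g(J)\le2\max_m|\hat g(m)-g(m)|$. □

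*Upper bound in Theorem 1.* Take $B=\lfloor(T/4)^{1/(K-1+2\gamma)}\rfloor$. If $B\ge2$, then $t_K\le T$ and Lemma 1 applies. Otherwise the claimed rate is bounded below by a constant, and $\mathfrak S_T\le2$ suffices. □

*Upper bound in Theorem 2.* Take $B=\lfloor\varepsilon_T^{-1/\gamma}\rfloor$. If $B<4$, then $\varepsilon_T>1/4$ and $\mathfrak R_T\le2T$ suffices. Otherwise $4^K\le T$ and $t_K\le4T/(B\ell_T)\le T$. After round $t_K$ we have $\phi_t(J)\le t_K/t$, so

$$\mathfrak R_T\le2t_K+CTB^{-\gamma}+L\sum_{t_K<t\le T}(t_K/t)^\gamma+C\sqrt{T\log2K}.$$

The sum is at most $t_K^\gamma T^{1-\gamma}/(1-\gamma)$ if $\gamma<1$, and at most $t_K\ell_T$ if $\gamma=1$. Both are $O(TB^{-\gamma})=O(T\varepsilon_T)$. The last term is $O(T^{3/4})$, and $T^{3/4}\le T\varepsilon_T$. □

*Upper bound in Theorem 3.* Here constants may depend on $K$. Choose $j_0$ so that, for every $U$, each run has $t_0\ge B$ and $Bt_K\le e^{u_{j+1}}$. This is possible because $u_{j+1}=u_j^2$.

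Fix a large $t$, put $u=\log t$, and let $j$ index the last run with $t_0<t$. Then $u_j\le u\le u_j^2+1$. If $t\ge Bt_K$, then $\phi_t(J)\le1/B$. By Lemma 1 and Assumption 1, the expected regret in round $t$ given $U$ is then at most $CB^{-\gamma}+C/\sqrt t\le C/u$.

Otherwise $u-C\log u\le u_j\le u$. This confines $j+U=\log_2\log u_j$ to a deterministic interval of length $O(1/u)$, an event of probability $O(1/u)$. Round $t$ therefore costs $O(1/\log t)$ in expectation. Summing over $t$ proves the bound. □

### A.4 Pools that measure their own foreign share

**Lemma 2 (Threshold pools).** *Fix $\gamma$, $K$ and a probability measure $\mu$ on $(0,1]$. There are a context law, with a coordinate $u\sim\mu$, a pool, and reward functions $f_h$ indexed by measurable $h_1,\dots,h_K:(0,1]\to[-1,1]$, with the following property. The dataset $\mathcal D_t$ determines sets $O_t(m)\subseteq(0,1]$ such that, for $N(0,1)$ noise, every $h$ and every controller:*

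- **(T1)** *$O_t(m)$ contains every $u>\phi_t(m)^\gamma+z_t(m)$ and no $u<\phi_t(m)^\gamma-z_t(m)$. Here $z_t(m)\ge0$ is $\mathcal J_{t-1}$-measurable and $\|z_t(m)\|_{\rm sg}\le C_0/\sqrt t$, with $C_0$ absolute.*
- **(T2)** *$r_t(m)=\frac7{16}+\frac1{16}\int_{O_t(m)}h_m\,d\mu$.*
- **(T3)** *For every $h'$, $\;|f_h-f_{h'}|(c_t,a_t)\le|h_{m_t}-h'_{m_t}|(u_t)\,\mathbb 1\{u_t\in O_t(m_t)\}$, where $u_t$ is the $u$-coordinate of $c_t$.*

*For $\gamma=1$, the configurations are LinUCB learners in $\mathbb R^2$ with $\lambda=1$ and any $\zeta>0$.*

*Proof.* For $\gamma<1$, let the context be $u$ and the actions be $(j,\pm)$ for $j\in[K]$. Their means are $(7+h_j(u))/16$ for $(j,+)$ and $7/16$ for $(j,-)$. Configuration $m$ reads $\phi_t(m)$ from the action labels. It plays $(m,+)$ if $u>\phi_t(m)^\gamma$, and $(m,-)$ otherwise. All three properties hold with $z_t=0$.

For $\gamma=1$, we make the expected design isotropic, and let the expected cross moment depend only on a tag recording who acted.

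*Construction.* A context consists of a type, $u\sim\mu$, and a scale $\sigma$ uniform on $\{1/2,1\}$, all independent. Let $v(u)$ be the unit vector along $(2u-3,4)$, and let $v(u)^\perp$ be its rotation by a right angle. Put $\omega(1/2)=1$ and $\omega(1)=-1/2$, so that

$$\mathbb E\,\omega(\sigma)=1/4,\qquad\mathbb E\,\sigma\omega(\sigma)=0 .$$

| Type | Probability | Actions | Feature in configuration $m$ | Mean reward |
|---|---|---|---|---|
| 1 | $1/4$ | one | $e_1$ | $1$ |
| 2 | $1/8$ | one | $e_2$ | $1$ |
| 3 | $1/8$ | tags $j\in\{0,\dots,K\}$ | $e_2$ if $j=m$, else $-e_2$ | $1/2$ |
| 4 | $1/4$ | $(j,\pm)$, $j\in[K]$ | $\pm\sigma v(u)$ if $j=m$, else $0$ | $\omega(\sigma)h_j(u)$ for $+$, and $0$ for $-$ |
| 5 | $1/4$ | $(j,\pm)$, $j\in[K]$ | $\pm\sigma v(u)^\perp$ if $j=m$, else $0$ | $0$ |

Ties go to tag $0$ and to the sign $-$.

*Policies.* Fix $m$, with estimate $\hat\theta_t$. Opposite features receive equal bonuses. In type 3, configuration $m$ therefore plays tag $m$ if $\hat\theta_{t,2}>0$, and tag $0$ otherwise. In types 4 and 5, one of $(m,\pm)$ has a positive score, so it never plays $(j,\pm)$ with $j\ne m$. In type 4 it plays $(m,+)$ exactly when $u$ lies in

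$$O_t(m):=\{u:v(u)^\top\hat\theta_t>0\},$$

whatever $\sigma$ is. This proves (T2) and (T3).

*Moments.* Let $\chi_s=0$ if $m_s=m$ and $\hat\theta_{s,2}>0$, and let $\chi_s=1$ otherwise. In the features of $m$,

$$\mathbb E[\psi_s\psi_s^\top\mid\mathcal J_{s-1}]=\Big(\tfrac14+\tfrac5{32}\mathbb 1\{m_s=m\}\Big)I,\qquad \mathbb E[\psi_sy_s\mid\mathcal J_{s-1}]=b(\chi_s),$$

where $b(x)=(4,\,3-2x)/16$. The first identity uses $vv^\top+v^\perp v^{\perp\top}=I$. In the second, type 4 contributes nothing because $\mathbb E\,\sigma\omega(\sigma)=0$.

Put $\bar\chi_t=t^{-1}\sum_{s<t}\chi_s$. Since $b$ is affine,

$$V_t=A_tI+Y_t,\qquad\sum_{s<t}\psi_sy_s=t\,b(\bar\chi_t)-b(0)+X_t,$$

with a scalar $A_t\in[t/4,t]$ and martingales $X_t,Y_t$. The variable $d_t=(1+\|X_t\|+\|Y_t\|)/t$ has $\|d_t\|_{\rm sg}\le C/\sqrt t$. All constants in this proof are absolute.

*Threshold.* If $d_t\le c$ for a small enough $c$, then $(A_t/t)\hat\theta_t=b(\bar\chi_t)+O(d_t)$. Both coordinates of $b$ are at least $1/16$ on $[0,1]$, so both coordinates of $\hat\theta_t$ are positive. Then $u\in O_t(m)$ exactly when

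$$u>\tfrac12\big(3-4\hat\theta_{t,2}/\hat\theta_{t,1}\big)=\bar\chi_t+O(d_t).$$

The same positivity gives $0\le\bar\chi_t-\phi_t(m)\le t^{-1}\sum_{s<t}\mathbb 1\{d_s>c\}\le(ct)^{-1}\sum_{s<t}d_s$.

Set $z_t(m)=C(d_t+t^{-1}\sum_{s<t}d_s)$ with $C\ge1/c$ large. Its norm is $O(1/\sqrt t)$ by the triangle inequality. We have shown the inclusions in (T1) when $d_t\le c$. When $d_t>c$, they are vacuous because $z_t(m)>1$. □

In these pools $g(m)=\frac7{16}+\frac1{16}\int h_m\,d\mu$. Every $h$ used below satisfies

$$\int_{(0,x]}|h_m|\,d\mu\le2x\qquad\text{for all }x>0\text{ and all }m.\tag{1}$$

By (T1) and (T2), this gives $|r_t(m)-g(m)|\le(\phi_t(m)^\gamma+z_t(m))/8$. So Assumption 1 holds with $L_0=\max\{1,C_0\}$.

### A.5 Lower bound for identification

Define the *resolution* reached by $m$ within $M$ rounds as

$$\rho_m=\min_{t\le M}\max\{\phi_t(m)^\gamma,\;t^{-1/2}\}\in(0,1].$$

**Lemma 3 (Evaluation costs multiply).** *For every sequence $m_1,\dots,m_M$ there is $j\in[K]$ with*

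$$M\ge4^{-(K-1)}\rho_j^{-2}\prod_{m\ne j}\rho_m^{-1/\gamma}.$$

*Proof.* Let $\tau_m$ attain the minimum, so that $M\ge\tau_m\ge\rho_m^{-2}$. Call $m$ *deep* if $\rho_m^{1/\gamma}\le1/4$. A deep $m$ has $\tau_m\ge2$ and $\phi_{\tau_m}(m)\le1/4$, so $N_{\tau_m-1}(m)\ge\tau_m/4$. These rounds are foreign to every other $m'$. If $\tau_{m'}\ge\tau_m$, it follows that

$$\tau_{m'}\rho_{m'}^{1/\gamma}\ge\tau_{m'}\phi_{\tau_{m'}}(m')\ge\tau_m/4 .$$

Order the deep configurations by $\tau_m$, let $j$ be the first, and multiply these inequalities. Each remaining $m$ has $\rho_m^{-1/\gamma}/4<1$, so its factor may be included. If none is deep, any $j$ works. □

**The hard family $\mathcal F_\varepsilon$.** Fix $\varepsilon\in(0,1]$ and put $x_k=4^k\varepsilon$ for $k\ge0$. For each $x_k\le1$, give $\mu$ an atom at $x_k$ of mass

$$p_k=(4^{-k}+x_k^2)/5 .$$

These masses sum to at most $(4/3+16/15)/5<1/2$. Spread the remaining mass uniformly on $(0,1]$.

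In the *null* instance, every $h_m$ equals $0$ on the atoms and $1$ elsewhere. The *alternative* $(m,k,\pm)$ changes only $h_m(x_k)$, to $\pm H_k$, where $H_k=x_k/\sqrt{5p_k}\le1$. This moves $g(m)$ by $\pm\Delta_k$, where

$$\Delta_k=\frac{p_kH_k}{16}=\frac{x_k\sqrt{4^{-k}+x_k^2}}{80}\in\Big[\frac{2^k\varepsilon}{80},\;\frac{x_k}{32}\Big].\tag{2}$$

Condition (1) follows from (2). The family $\mathcal F_\varepsilon$ contains the null and all alternatives with $k\le k^\star:=C_1K$. The absolute integer $C_1$ is fixed in the next proof.

**Lemma 4 (Identification is slow).** *Suppose a recommendation $J$ made after $M$ rounds has $\mathbb E[g^\star-g(J)]\le\varepsilon$ throughout $\mathcal F_\varepsilon$. Then $M\ge e^{-CK}\varepsilon^{-D}$.*

*Proof.* We show that under the null the resolutions are, on geometric average, of order $\varepsilon$, and then apply Lemma 3. Fix $m$ and $k\le k^\star$ with $x_k\le1$. Write $\mathbb P_0,\mathbb P_\pm$ for the laws under the null and under $(m,k,\pm)$. Split $E=\{\rho_m>2x_k\}$ into

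$$E_+=E\cap\{J\ne m\},\qquad E_-=E\cap\{J=m\}.$$

On $E_\pm$, the recommendation has gap $\Delta_k$ under $\mathbb P_\pm$. So (2) gives $\mathbb P_\pm(E_\pm)\le80\cdot2^{-k}$.

*Information available on $E$.* Let $\delta_t$ be the alternative mean minus the null mean at $(c_t,a_t)$, and let $S=\sum_{t\le M}\delta_t^2$. On $E$, each $t\le M$ has $t<x_k^{-2}$ or $\phi_t(m)^\gamma>2x_k$. In the second case, $x_k\in O_t(m)$ forces $z_t(m)>x_k$. By (T3), on $E$,

$$S\le\bar S:=H_k^2\sum_{t\le M}I_t\,\mathbb 1\{u_t=x_k\},\qquad I_t=\mathbb 1\{t<x_k^{-2}\text{ or }z_t(m)>x_k\}.$$

By (T1),

$$\sum_t\mathbb P_0(I_t=1)^{1/2}\le x_k^{-2}+\sum_{t\ge1}\sqrt2\,e^{-tx_k^2/(2C_0^2)}\le Cx_k^{-2}.$$

Since $I_t$ is predictable, $\bar S$ has compensator $(x_k^2/5)\sum_tI_t$. This has $L^2$ norm $O(1)$ by Minkowski's inequality. The remaining martingale has variance at most $H_k^4p_k\sum_t\mathbb E_0I_t=O(1)$. Hence $\mathbb E_0\bar S^2\le C$.

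*Change of measure.* Under $\mathbb P_0$, the likelihood ratio is $\Lambda=\exp(\sum_t\delta_tw_t-S/2)$. The variable $\Lambda^{-1}e^{-S}=\exp(-\sum_t\delta_tw_t-S/2)$ has mean one. For any $a>0$, Cauchy–Schwarz gives

$$\mathbb P_0(E_\pm,\,S\le a)^2\le\mathbb E_0[\Lambda\mathbb 1_{E_\pm}]\;\mathbb E_0[\Lambda^{-1}\mathbb 1\{S\le a\}]\le e^a\,\mathbb P_\pm(E_\pm).$$

Take $a=(k+1)/2$. Since $\sqrt e<2$,

$$\mathbb P_0(E)\le\mathbb P_0(\bar S>a)+2\sqrt{80\,e^a2^{-k}}\le C/(k+1)^2,$$

with $C$ absolute and independent of $k^\star$. If $x_k>1$, then $E$ is empty and the same bound holds.

*Counting.* Let $Z_m$ be the number of $k\in\{0,\dots,k^\star\}$ with $\rho_m>2x_k$. Summing the last display gives $\mathbb E_0Z_m\le C_1$ for an absolute integer $C_1$, which defines $k^\star$. Some outcome therefore has $\sum_mZ_m\le k^\star$. On that outcome each $Z_m\le k^\star$, so $\rho_m\le2\varepsilon4^{Z_m}$ for every $m$. Lemma 3 gives

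$$M\ge4^{-K}(2\varepsilon)^{-D}\,4^{-k^\star\max\{2,1/\gamma\}}\ge e^{-CK}\varepsilon^{-D}.\qquad\square$$

*Lower bound in Theorem 1.* Put $\varepsilon=c_0T^{-1/D}$. If some controller had error at most $\varepsilon$ throughout $\mathcal F_\varepsilon$, Lemma 4 would give $c_0^{-D}\le e^{CK}$. Since $D>K$, this fails for a small $c_0=c_0(\gamma)$. □

### A.6 Lower bound for regret

*Lower bound in Theorem 2.* We turn a low-regret controller into an identification rule that is too fast for Lemma 4. Assume first that $K\le\lceil\log T\rceil$. Put $\varepsilon=c_0\varepsilon_T$ with $c_0\le1$ to be chosen, and suppose that $\mathfrak R_T\le\varepsilon T/16$ throughout $\mathcal F_\varepsilon$.

*Step 1: the cost of a round.* Write $\phi=\phi_t(m_t)$, $z=z_t(m_t)$ and $l_t=g^\star-r_t(m_t)+z$. We claim that on every instance of $\mathcal F_\varepsilon$,

$$l_t\ge\max\{\phi^\gamma/32,\;g^\star-g(m_t)\}.\tag{3}$$

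By (T1) and (T2), the uniform part of $\mu$ contributes a loss of at least $(\phi^\gamma-z)_+/32$. Adding $z$ makes this at least $(\phi^\gamma+z)/32$. The atoms contribute at least $g^\star-g(m_t)$ more, with one exception: the instance is $(m_t,k,-)$ and $x_k\notin O_t(m_t)$. In that case they contribute zero. But then $\phi^\gamma+z\ge x_k$, so $l_t\ge x_k/32\ge\Delta_k$. This proves (3).

For $T\ge T_0$, we have $\sum_t\mathbb E\max_mz_t(m)\le C\sqrt{T\log2K}\le c_0T^{3/4}/16\le\varepsilon T/16$. Hence

$$\mathbb E\sum_{t\le T}l_t\le\varepsilon T/8.\tag{4}$$

*Step 2: an early recommendation.* Let $A=e^{C_2K}$ and $M=\lceil A\varepsilon^{1/\gamma}T/\ell_T\rceil$. We show that, for a large $C_2$ independent of $c_0$, error at most $\varepsilon$ is attainable within $2M$ rounds. If $M>T/2$, recommend $m_t$ for a uniformly random $t\le T$, and use (3) and (4).

Otherwise let $J$ be the configuration selected most often in the first $M$ rounds, and put

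$$\mathcal B=\{Q_s\ge s/2\text{ for some }M\le s\le T/2\}.$$

Off $\mathcal B$, configuration $J$ keeps a strict majority up to time $\lfloor T/2\rfloor$, so it is selected at least $T/4$ times. By (3) and (4), $\mathbb E[(g^\star-g(J))\mathbb 1_{\mathcal B^c}]\le\varepsilon/2$.

Define the increasing function $W$ on $(0,1]$ by $W(x)=x^\gamma$ if $\gamma<1$, and $W(x)=x\log(e/x)$ if $\gamma=1$. On $\mathcal B$, with $s$ as in its definition,

$$\sum_tl_t\ge\frac1{32}\sum_{s<t\le T}\Big(\frac s{2t}\Big)^\gamma\ge cT\,W(s/T)\ge cT\,W(M/T).$$

If $\gamma<1$, then $W(M/T)\ge A^\gamma\varepsilon$. If $\gamma=1$, put $x=\varepsilon/\ell_T$. Then $x\le T^{-1/(K+2)}$, so $\log(e/x)\ge\ell_T/(K+2)$. Since $Ax\le1$,

$$W(M/T)\ge Ax\log\frac e{Ax}\ge\frac{Ax\log(e/x)}{1+\log A}\ge\frac{A\varepsilon}{(K+2)(1+\log A)}.$$

In both cases, (4) and Markov's inequality give $\mathbb P(\mathcal B)\le4^{-k^\star}/2$ once $C_2$ is large. All gaps in $\mathcal F_\varepsilon$ are at most $4^{k^\star}\varepsilon$. So $\mathcal B$ adds at most $\varepsilon/2$ to the error.

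*Step 3: contradiction.* Lemma 4 now gives $2M\ge e^{-CK}c_0^{-D}\varepsilon_T^{-D}$. On the other hand, $T/\ell_T=\varepsilon_T^{-D-1/\gamma}$, so $M\le2A\varepsilon_T^{-D}$. Thus $c_0^{-D}\le4e^{(C+C_2)K}$, which fails for a small $c_0=c_0(\gamma)$.

*Large pools.* If $K>K':=\lceil\log T\rceil$, take the hard pool of size $K'$ and add copies of configuration 1. Treating copies as distinct only increases foreign shares, so Assumption 1 still holds. A controller for the enlarged pool induces one for the original pool. Its worst-case regret is therefore at least $cT^{1-1/K'}\ge cT/e\ge(c/e)T\varepsilon_T$. □

### A.7 Lower bound for an unknown horizon

*Lower bound in Theorem 3.* We show that a controller for which the series converges eventually abandons a configuration, on the basis of finitely many informative observations.

Apply Lemma 2 with $\mu$ uniform. The null instance has all $h_m\equiv1/2$. Alternative $m$ raises $h_m$ to $1$ on $(0,1/2]$, which makes $m$ the best configuration by $1/64$. These $K+1$ instances satisfy (1), and in each of them $r_t(m)\le g(m)$ always.

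Suppose $\sum_T\mathfrak R_T/T^2<\infty$ under the null. By (T1) and (T2),

$$g^\star-r_t(m_t)\ge\big(Q_{t-1}/t-z_t(m_t)\big)/32 .$$

Hence $\sum_{t\le T}\mathbb EQ_{t-1}/t\le32\,\mathfrak R_T+C\sqrt{T\log 2K}$. Dividing by $T^2$ and summing over $T$ gives $\sum_t\mathbb EQ_{t-1}/t^2<\infty$. Since $Q$ is nondecreasing,

$$\frac{Q_s}{s+1}\le\sum_{t>s}\frac{Q_{t-1}}{t^2}\longrightarrow0\qquad\text{almost surely.}$$

So the majority configuration is eventually constant, and its share tends to one. As $K\ge2$, some fixed $m$ has $N_t(m)/t\to0$, and hence $\phi_t(m)\to1$, with positive probability. Also $z_t(m)\to0$ almost surely, by Borel–Cantelli. By (T1), there is a deterministic $n$ for which

$$E=\{N_t(m)/t\to0\}\cap\{O_t(m)\cap(0,1/2]=\emptyset\text{ for all }t>n\}$$

has positive probability under the null.

Consider the hybrid environment that uses alternative $m$ in rounds $1,\dots,n$ and the null afterwards. Its law differs from the null law by finitely many bounded Gaussian shifts. The two laws are therefore equivalent, and $E$ has positive probability under the hybrid.

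Now run the hybrid and alternative $m$ with the same contexts, noise and seed. By (T3) and induction on $t$, the two runs coincide whenever the hybrid run lies in $E$. So $E$ has some probability $q>0$ under alternative $m$. In that instance every round not given to $m$ costs at least $1/64$, and no round has negative cost. Fatou's lemma gives $\liminf_T\mathfrak R_T/T\ge q/64$, so $\sum_T\mathfrak R_T/T^2=\infty$ under alternative $m$. □
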